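\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bJ}{\mathbb{J}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Zer}{Zer}
\DeclareMathOperator{\blkd}{blkd}
\DeclareMathOperator{\Pj}{Pj}
\DeclareMathOperator{\diam}{diam}

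\begin{document}

\title{A Short Convergence Proof for Augmented Best Responses in Stochastic Games: A Logarithmic Potential Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the distributed Douglas--Rachford scheme of Huang and Hu for stochastic generalized Nash equilibrium problems, in which the players observe only their neighbors and compute best responses inexactly.
We give a short, self-contained proof that its iterates converge almost surely to a fixed point whose resolvent yields a variational equilibrium.
The hypotheses are those of Huang and Hu: a convex game with shared affine constraints and a constraint qualification, existence of a variational equilibrium, a connected network, one of two monotonicity conditions, admissible step sizes, and errors with summable weighted conditional means.
Their further hypothesis that the iterates stay bounded is not needed.
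The proof rests on one pathwise inequality for the logarithm of one plus the distance to a fixed point, and it uses no martingale convergence theorem.
The inequality tolerates errors that grow linearly with the iterate.
Convergence with the projected stochastic subgradient solver, under their unbiasedness, variance and sample-size conditions, therefore follows by substitution.
\end{abstract}

\section{Introduction}

In a generalized Nash equilibrium problem, several players minimize interdependent costs while drawing on shared resources \cite{FK}.
If the costs are expectations over random data, the problem is called a stochastic generalized Nash equilibrium problem (SGNEP), and a player typically has access to its cost only through samples.
On a network, a player may moreover observe only its neighbors and have to estimate the remaining decisions.
This is the partial-decision information setting of \cite{Pavel,BBG,FG}.

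Huang and Hu \cite{HH} handle both restrictions with a preconditioned Douglas--Rachford (DR) iteration, in which every player approximately solves an augmented best-response problem.
Their main theorem \cite[Thm.~2]{HH} gives almost sure convergence when the iterates are bounded and the weighted conditional means of the errors are summable.
A second theorem \cite[Thm.~3]{HH} verifies these two conditions for a stochastic subgradient solver.
The purpose of this paper is to prove both theorems by one elementary argument.

The usual tool for such results is the almost-supermartingale theorem of Robbins and Siegmund \cite{RS}.
The authors of \cite{HH} apply it once to squared distances and once to distances, and they import the properties of the DR operator from \cite{HH0}.
The same theorem underlies the stochastic quasi-Fej\'er theory of Combettes and Pesquet \cite{CP}.
Recent analyses of stochastic Krasnosel'skii--Mann (K-M) iterations \cite{CM,CCP,Iiduka} also rely on supermartingale convergence.
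A different line of work argues on each sample path: Bravo and Cominetti \cite{BrCo} reduce a stochastic K-M iteration for nonexpansive maps to a deterministic inexact one.
Deterministic iterations with summable errors are treated in \cite[Prop.~5.34]{BC} for nonexpansive maps and in \cite[Thm.~1]{BBG} for resolvents of restricted monotone operators.
These pathwise and deterministic arguments are the closest to ours.

The contributions are as follows.
First, under Assumptions~\ref{as:cost}--\ref{as:phi} below, we prove \cite[Thm.~2]{HH} without its boundedness hypothesis.
We divide each error by one plus the norm of the iterate and follow the potential $\log(1+\|\psi-p\|)$, where $p$ is a fixed point.
A single telescoping inequality then gives boundedness, a cluster point that is fixed, and convergence to that point.
The only probabilistic step is an exchange of a sum and an expectation.
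Second, under the additional Assumption~\ref{as:oracle} and the sample-size condition of \cite{HH}, we obtain \cite[Thm.~3]{HH} by inserting the error bound of the solver into the first result.
No lemma of \cite{HH} or \cite{HH0} is assumed.
The auxiliary facts that we need are known, and we include short proofs of all of them.

Section~\ref{s:problem} states the game and Section~\ref{s:scheme} the algorithm.
Section~\ref{s:conv} contains the two convergence theorems, Section~\ref{s:compare} compares the proof with earlier ones, and Section~\ref{s:end} concludes.
The proofs are collected in the Appendix, where Part~C is the new argument.

\textit{Basic Notations:}
We write $[v_1;\ldots;v_N]$ or $[v_i]_i$ for a vertical stack, $\blkd$ for a block diagonal matrix, and $\one$ for the all-ones vector in $\R^N$.
The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$.
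The symbol $\|\cdot\|$ is reserved for the weighted norm of Section~\ref{s:scheme}.
For a closed convex set $S$, $\Pj_S$ is the Euclidean projection and $N_S$ is the normal cone, which is empty outside $S$.
The sets of zeros and fixed points of an operator are denoted by $\Zer$ and $\Fix$.
Conditional expectations of nonnegative variables take values in $[0,\infty]$.

\section{Problem Formulation}\label{s:problem}

The model and the numbering of the assumptions follow \cite{HH}.

\subsection{The Stochastic Game and Its Equilibria}

Player $i\in\{1,\ldots,N\}$ chooses $x_i\in\cX_i\subseteq\R^{n_i}$ and has the cost
\[
\bJ_i(x_i;x_{-i})=\E[J_i(x_i;x_{-i},\xi_i)],
\]
where $x_{-i}$ collects the other decisions and $\xi_i$ is random.
Put $n=\sum_i n_i$ and $\cX=\prod_i\cX_i$.
Given $A=[A_1,\ldots,A_N]\in\R^{m\times n}$ and $c\in\R^m$, the joint feasible set is $\tilde\cX=\{x\in\cX: Ax\le c\}$.
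The pseudogradient is $\bF(x)=\prod_i\partial_{x_i}\bJ_i(x_i;x_{-i})$.

\begin{assumption}[Costs]\label{as:cost}
For every sample, $J_i$ is continuous in $x$ and convex in $x_i$. Its expectation $\bJ_i$ is finite.
\end{assumption}

\begin{assumption}[Constraints]\label{as:sets}
Each $\cX_i$ is nonempty, compact and convex. The set $\tilde\cX$ is nonempty and satisfies the Mangasarian--Fromovitz constraint qualification.
\end{assumption}

\begin{definition}
A point $x\in\tilde\cX$ is a variational stochastic generalized Nash equilibrium (v-SGNE) if some $g\in\bF(x)$ satisfies $\langle g,x'-x\rangle\ge0$ for all $x'\in\tilde\cX$.
\end{definition}

\begin{assumption}[Existence]\label{as:exist}
The game has a v-SGNE.
\end{assumption}

A v-SGNE minimizes the linear function $\langle g,\cdot\rangle$ over $\tilde\cX$.
Under the constraint qualification, the Karush--Kuhn--Tucker (KKT) theorem \cite[Secs.~1.3 and 3.2]{FP} provides a multiplier $\lambda\in\R^m$ with
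\begin{equation}\label{eq:kkt}
0\in\bF(x)+A^T\lambda+N_{\cX}(x),\qquad 0\in c-Ax+N_{\R^m_+}(\lambda).
\end{equation}
Conversely, if \eqref{eq:kkt} holds with $g\in\bF(x)$, then $x\in\tilde\cX$ and
$\langle g,x'-x\rangle\ge\langle\lambda,Ax-Ax'\rangle=\langle\lambda,c-Ax'\rangle\ge0$
for all $x'\in\tilde\cX$. Hence $x$ is a v-SGNE.

\subsection{The Game on a Network}

\begin{assumption}[Network]\label{as:graph}
The players are the nodes of a connected undirected graph without self-loops.
\end{assumption}

Orient the edges, let $B$ be the node-edge incidence matrix, and let $\sigma_1$ be the least positive eigenvalue of $L=BB^T$.
Write $B_q=B\otimes I_q$ and $L_q=L\otimes I_q$.
Player $i$ stores a multiplier $\lambda_i\in\R^m$ and a vector $y_i\in\R^n$, which consists of its own decision $y_i^i=\cR_iy_i$ and its estimates $y_i^{-i}$ of the others.
Set $\by=[y_i]_i$, $\bl=[\lambda_i]_i$, $\cR=\blkd(\cR_i)$, $\Lambda=\blkd(A_i)$, and $\bc=[c_i]_i$ with $\sum_ic_i=c$.
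Further, let
\[
\hat\cX=\{\by:\cR\by\in\cX\},\qquad
\tilde\bF(\by)=\textstyle\prod_i\partial_{y_i^i}\bJ_i(y_i^i;y_i^{-i}).
\]
Note that $\cR(\one\otimes x)=x$ and $\tilde\bF(\one\otimes x)=\bF(x)$.
With edge variables $\bmu,\bz$ and penalty weights $\rho_\mu,\rho_z\ge0$, define
\begin{equation}\label{eq:T}
\bT\begin{bmatrix}\by\\ \bl\\ \bmu\\ \bz\end{bmatrix}=
\begin{bmatrix}
\cR^T(\tilde\bF(\by)+\Lambda^T\bl)+N_{\hat\cX}(\by)+\rho_\mu L_n\by+B_n\bmu\\
\bc-\Lambda\cR\by+N_{\R_+^{mN}}(\bl)+\rho_zL_m\bl+B_m\bz\\
-B_n^T\by\\
-B_m^T\bl
\end{bmatrix}.
\end{equation}

\begin{lemma}\label{le:zero}
Under Assumptions~\ref{as:cost}--\ref{as:graph}, $\bT$ has a zero. Every zero has $\by=\one\otimes x$ and $\bl=\one\otimes\lambda$ for a solution $(x,\lambda)$ of \eqref{eq:kkt}.
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

\begin{assumption}[Monotonicity]\label{as:mono}
One of the following holds.

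(i) The operator $\cR^T\tilde\bF+\frac{\rho_\mu}{2}L_n$ is maximally monotone.

(ii) $\bF$ is $\eta$-strongly monotone and $\theta_1$-Lipschitz, $\tilde\bF$ is $\theta_2$-Lipschitz, where $\eta,\theta_1,\theta_2>0$, and
$\rho_\mu\ge\frac{2}{\sigma_1}\big(\frac{(\theta_1+\theta_2)^2}{4\eta}+\theta_2\big)$.
\end{assumption}

\section{The Augmented Best-Response Scheme}\label{s:scheme}

Choose compact boxes $\cX_i^B\supseteq\cX_i$ and put $\hat\cX^B=\{\by:y_i^i\in\cX_i^B\text{ for all }i\}$.
Choose positive step sizes $\tau_1=\blkd(\tau_{1i}I_n)$ and $\tau_2=\blkd(\tau_{2i}I_m)$, and positive diagonal matrices $\tau_3,\tau_4$.
Let
\[
D=\frac12\begin{bmatrix}
\rho_\mu L_n&(\Lambda\cR)^T&B_n&0\\
-\Lambda\cR&\rho_zL_m&0&B_m\\
-B_n^T&0&0&0\\
0&-B_m^T&0&0
\end{bmatrix},\qquad
M=\begin{bmatrix}
\tau_1^{-1}&0&0&0\\
-\Lambda\cR&\tau_2^{-1}&0&0\\
-B_n^T&0&\tau_3^{-1}&0\\
0&-B_m^T&0&\tau_4^{-1}
\end{bmatrix}.
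\]
For $u=[\by;\bl;\bmu;\bz]$, define
\begin{align*}
\bA u&=Du+[\,\cR^T\tilde\bF(\by)+N_{\hat\cX^B}(\by);\ \bc;\ 0;\ 0\,],\\
\bB u&=Du+[\,N_{\hat\cX}(\by);\ N_{\R_+^{mN}}(\bl);\ 0;\ 0\,].
\end{align*}
Since $\hat\cX\subseteq\hat\cX^B$, we have $N_{\hat\cX^B}+N_{\hat\cX}=N_{\hat\cX}$ and therefore $\bT=\bA+\bB$.
The symmetric matrix $\Phi=M-D$ is the design matrix of \cite{HH}.

\begin{assumption}[Step sizes]\label{as:phi}
The matrix $\Phi$ is positive definite.
\end{assumption}

Put $\|\psi\|=\langle\psi,\Phi\psi\rangle^{1/2}$, $J_\bA=(I+\Phi^{-1}\bA)^{-1}$ and $R_\bA=2J_\bA-I$, and define $J_\bB,R_\bB$ in the same way.
The relation $u=J_\bA\psi$ means $\Phi\psi\in(\Phi+\bA)u$.
Because $\Phi+D=M$ is block lower triangular, it can be solved row by row.
Let $[h_i]_i$ be $\tau_1$ times the first block of $\Phi\psi$.
The first row says that $y_i^{-i}=h_i^{-i}$ and that $y_i^i$ minimizes
\begin{equation}\label{eq:br}
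\hat\bJ_i(v)=\bJ_i(v;h_i^{-i})+\frac{1}{2\tau_{1i}}|v-h_i^i|^2\qquad\text{over }v\in\cX_i^B .
\end{equation}
This is the augmented best-response problem.
Its objective is finite and $\tau_{1i}^{-1}$-strongly convex, so it has exactly one minimizer.
The other three rows give $\bl,\bmu,\bz$ as affine functions of $(\by,\psi)$.
For $J_\bB$, the first two rows are projections onto $\hat\cX$ and $\R_+^{mN}$, and the last two are explicit.
Both resolvents are thus single-valued and defined everywhere.

\begin{remark}
Finiteness of $\bJ_i$ serves only to show that $J_\bA$ is defined everywhere, which the statements in \cite{HH} presuppose. One may allow the value $+\infty$ and assume this property instead, with no change in the proofs.
\end{remark}

At iteration $k$ of \cite[Alg.~1]{HH}, the players solve \eqref{eq:br} approximately for $\psi=\psi_k$.
They insert their answers into the remaining rows, which produces an approximation $u_k$ of $J_\bA\psi_k$, and then set
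\[
\psi_{k+1}=\psi_k+2\gamma_k\big(J_\bB(2u_k-\psi_k)-u_k\big).
\]
In terms of the DR operator $Q=R_\bB\circ R_\bA$, this is the inexact K-M iteration
\begin{equation}\label{eq:km}
\psi_{k+1}=(1-\gamma_k)\psi_k+\gamma_k(Q\psi_k+e_k),\qquad
e_k=R_\bB(2u_k-\psi_k)-Q\psi_k .
\end{equation}
Our $\psi_k$ and $Q$ are the iterate $\tilde\psi^{(k)}$ and the exact operator of \cite{HH}.

\begin{lemma}\label{le:Q}
Under Assumptions~\ref{as:cost}--\ref{as:phi}, the following hold.

(a) $R_\bB$ is nonexpansive for $\|\cdot\|$, and $J_\bA$ and $Q$ are continuous.

(b) $\Fix Q\ne\varnothing$ and $J_\bA(\Fix Q)\subseteq\Zer\bT$.

(c) $\|Q\psi-p\|\le\|\psi-p\|$ for every $\psi$ and every $p\in\Fix Q$.
\end{lemma}
\begin{proof}
See Appendix~B.
\end{proof}

\section{Convergence Analysis}\label{s:conv}

\subsection{Convergence with a General Inexact Solver}

Let $(\cF_k)$ be a filtration such that $\psi_k$ is $\cF_k$-measurable, for instance the one generated by $\psi_0$ and the samples drawn before iteration $k$.
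Write $\varepsilon_k=\|e_k\|$.
In this subsection the $e_k$ in \eqref{eq:km} may be arbitrary random vectors.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:cost}--\ref{as:phi} hold, and let $\gamma_k\in[0,1]$ satisfy $\sum_k\gamma_k(1-\gamma_k)=\infty$. Suppose that
\begin{equation}\label{eq:hyp}
\sum_{k\ge0}\frac{\gamma_k\,\E[\varepsilon_k\mid\cF_k]}{1+\|\psi_k\|}<\infty\quad\text{a.s.}
\end{equation}
Then, almost surely, $(\psi_k)$ converges to a fixed point of $Q$, and
\[
J_\bA\psi_k\to[\one\otimes y^*;\ \one\otimes\lambda^*;\ \bmu^*;\ \bz^*]\in\Zer\bT,
\]
where $(y^*,\lambda^*)$ solves \eqref{eq:kkt} and $y^*$ is a v-SGNE.
In particular, almost surely $(\psi_k)$ is bounded and $\sum_k\gamma_k\E[\varepsilon_k\mid\cF_k]<\infty$.
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

The two conditions in the last sentence are the hypotheses of \cite[Thm.~2]{HH}.
The second of them alone implies \eqref{eq:hyp}, so Theorem~\ref{th:main} contains that theorem and shows that its boundedness hypothesis is redundant.

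\begin{remark}
The proof that $(\psi_k)$ converges uses only that $Q$ is a continuous map of a finite-dimensional inner product space, has a fixed point, and satisfies Lemma~\ref{le:Q}(c). It therefore also covers the general version stated in \cite[Rem.~2]{HH}.
\end{remark}

\subsection{Convergence with the Stochastic Subgradient Solver}

In the solver of \cite{HH}, player $i$ takes $T_{i,k}\ge1$ inner steps at iteration $k$.
We suppress $i$ and $k$ on the inner variables.
Starting from the player's own decision block $v_0$ of $\psi_k$, the solver computes
\begin{equation}\label{eq:sg}
v_{t+1}=\Pj_{\cX_i^B}(v_t-\kappa_tg_t),\qquad\kappa_t=\frac{2\tau_{1i}}{t+2},
\end{equation}
and returns $v_{T_{i,k}}$.
Here $g_t$ is a subgradient at $v_t$ of the objective in \eqref{eq:br}, with $\bJ_i$ replaced by its value for a new sample.
Let $\cF_{k,t}$ be generated by $\cF_k$ and the first $t$ of these samples, and put $T_k=\min_iT_{i,k}$.

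\begin{assumption}[Sampled subgradients]\label{as:oracle}
There are constants $\alpha,\beta>0$ such that, for all $i$ and $k$ and every inner step $t\ge1$, almost surely
\[
\E[g_t\mid\cF_{k,t}]\in\partial\hat\bJ_i(v_t),\qquad
\E[\,|g_t|^2\mid\cF_k]\le\alpha^2|\psi_k|^2+\beta^2 .
\]
\end{assumption}

This is Assumption~7 of \cite{HH} in the form in which it is applied there, namely to the subgradients that the solver draws.
We need nothing at $t=0$, where $v_0$ may lie outside the box.

\begin{lemma}\label{le:sg}
Under Assumptions~\ref{as:cost}--\ref{as:oracle}, there is a constant $C$ such that the solver \eqref{eq:sg} satisfies
$\E[\varepsilon_k\mid\cF_k]\le C\,T_k^{-1/2}(1+\|\psi_k\|)$ a.s.\ for all $k$.
\end{lemma}
\begin{proof}
See Appendix~D.
\end{proof}

\begin{theorem}\label{th:sg}
Let Assumptions~\ref{as:cost}--\ref{as:oracle} hold and let the players use \eqref{eq:sg}.
If $\gamma_k\in[0,1]$, $\sum_k\gamma_k(1-\gamma_k)=\infty$ and $\sum_k\gamma_kT_k^{-1/2}<\infty$, then all conclusions of Theorem~\ref{th:main} hold.
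\end{theorem}
\begin{proof}
By Lemma~\ref{le:sg}, the series in \eqref{eq:hyp} is at most $C\sum_k\gamma_kT_k^{-1/2}$.
\end{proof}

Theorem~\ref{th:sg} is \cite[Thm.~3]{HH}.

\section{Comparison with Earlier Proofs}\label{s:compare}

Appendix~C takes the place of Appendices~A and~D of \cite{HH}.
Besides dispensing with the Robbins--Siegmund theorem, it avoids two steps of that proof which need further justification.

The first is the finiteness of $\sum_k\gamma_k^2\E[\varepsilon_k^2\mid\cF_k]$.
This holds if the solver returns points of the boxes, since $\varepsilon_k$ is then bounded, but it fails for general errors.
For example, take $\gamma_k=1/2$, and for $k\ge1$ let $\varepsilon_k$ be independent of $\cF_k$, equal to $k$ with probability $k^{-3}$ and to $0$ otherwise.
The first moments are summable and the second moments are not.
The example also lies outside \cite[Thm.~2.5]{CP}, which requires $\sum_k\gamma_k\E[\varepsilon_k^2\mid\cF_k]^{1/2}<\infty$.

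The second step is the use of a cluster point, which depends on the sample path, in a statement whose exceptional null set depends on the chosen fixed point.
The standard remedy is to pass through a countable dense set of fixed points \cite[Prop.~2.3(iii)]{CP}.
In Appendix~C the null set is discarded before any fixed point is chosen.

A shorter route than that of \cite{HH} can also be assembled from known results.
One passes from conditional means to the errors themselves by the conditional Borel--Cantelli lemma \cite{Chen}, \cite[Cor.~2.5]{CM}, and then follows the deterministic theory \cite{BC,BBG} on each path.
That theory uses a recursion for the distance, a second recursion for the squared distance, a convergence lemma for almost decreasing sequences, and a cluster point.
For the solver \eqref{eq:sg}, boundedness must also be proved beforehand, because the error bound involves the iterate.
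We keep the first step and the cluster point.
Normalizing the error and taking logarithms merges the two recursions, the convergence lemma and the boundedness argument into the one inequality \eqref{eq:key}.
The logarithm plays the same role as in the discrete Gronwall lemma, and general increasing functions of the distance already appear in \cite[Prop.~2.3]{CP}.
What we add is this way of combining them.

\section{Conclusion and Future Directions}\label{s:end}

Under the assumptions of \cite{HH}, and without assuming bounded iterates, we have derived the almost sure convergence of the augmented best-response scheme from a single pathwise inequality.
The argument is finite-dimensional and gives no rate for the iterates.
It also ignores cancellation among the errors.
It remains to be seen whether exploiting such cancellation would allow sample sizes with $\sum_k\gamma_kT_k^{-1/2}=\infty$.

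\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{le:zero}}

\begin{proof}
The graph is connected, so the last two rows of \eqref{eq:T} vanish exactly when $\by=\one\otimes x$ and $\bl=\one\otimes\lambda$ for some $x,\lambda$.
The Laplacian terms then vanish too.
The range of $B_q$ consists of the stacks whose $N$ blocks sum to zero.
Hence suitable $\bmu,\bz$ exist if and only if, in each of the first two rows, the sum over the players of the remaining terms contains $0$.
As $N_{\R^m_+}(\lambda)$ is a convex cone, these two sums are the right-hand sides in \eqref{eq:kkt}.
Finally, \eqref{eq:kkt} has a solution by Assumptions~\ref{as:sets} and~\ref{as:exist}.
\end{proof}

\subsection*{B. Proof of Lemma~\ref{le:Q}}

These properties come from \cite{HH0}, and the estimate \eqref{eq:pavel} is due to Pavel \cite[Lemma~3]{Pavel}.

\begin{proof}
Let $u=J_\bA\psi$ and $a=\Phi(\psi-u)\in\bA u$.
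Then $Q\psi=\psi$ means $J_\bB(2u-\psi)=u$, that is, $-a\in\bB u$. Thus
\[
\Fix Q=\{u+\Phi^{-1}a:\ a\in\bA u,\ -a\in\bB u\},
\]
and (b) follows from Lemma~\ref{le:zero}.

Let $u',a'$ correspond in the same way to a second point $\psi'$.
Since $\psi=u+\Phi^{-1}a$ and $R_\bA\psi=u-\Phi^{-1}a$,
\begin{equation}\label{eq:polar}
\|\psi-\psi'\|^2-\|R_\bA\psi-R_\bA\psi'\|^2=4\langle u-u',a-a'\rangle .
\end{equation}
The same identity holds for $\bB$.
Normal cones are monotone, and the symmetric part of $D$ is $\frac12\blkd(\rho_\mu L_n,\rho_zL_m,0,0)\succeq0$.
So $\bB$ is monotone and $R_\bB$ is nonexpansive.
For the same reasons, the inner product in \eqref{eq:polar} is at least
\[
\Delta=\langle\cR(\by-\by'),g-g'\rangle+\tfrac{\rho_\mu}{2}\langle\by-\by',L_n(\by-\by')\rangle
\]
for some $g\in\tilde\bF(\by)$ and $g'\in\tilde\bF(\by')$, where $\by,\by'$ are the first blocks of $u,u'$.
Under Assumption~\ref{as:mono}(i) we have $\Delta\ge0$, so $R_\bA$ is nonexpansive, and (a) and (c) follow.

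Under Assumption~\ref{as:mono}(ii), take $\psi'=p\in\Fix Q$.
Then $\by'=\one\otimes x$ by (b) and Lemma~\ref{le:zero}.
Write $\by=\one\otimes(x+s)+w$, where the blocks of $w$ sum to zero.
Then $\cR(\by-\by')=s+\cR w$ with $|\cR w|\le|w|$, and $g-g'$ differs from $\bF(x+s)-\bF(x)$ by at most $\theta_2|w|$ in norm. Therefore
\begin{equation}\label{eq:pavel}
\Delta\ge\eta|s|^2-(\theta_1+\theta_2)|s||w|+\big(\tfrac{\rho_\mu\sigma_1}{2}-\theta_2\big)|w|^2\ge0,
\end{equation}
because the bound on $\rho_\mu$ says that the discriminant is nonpositive.
Hence
\[
\|Q\psi-p\|\le\|R_\bA\psi-R_\bA p\|\le\|\psi-p\|,
\]
which proves (c) and shows that $J_\bA$ is bounded on bounded sets.
The graph of $J_\bA$ is closed, since $\bA$ is a continuous map plus a normal cone operator.
In finite dimensions these two properties imply that $J_\bA$ is continuous, and so is $Q$.
\end{proof}

\subsection*{C. Proof of Theorem~\ref{th:main}}

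\begin{proof}
\emph{Step 1: the relative errors are summable.}
Put
\[
w_k=\frac{\gamma_k\varepsilon_k}{1+\|\psi_k\|},\qquad b_k=\E[w_k\mid\cF_k],\qquad S_k=b_0+\cdots+b_k .
\]
For each integer $K\ge1$, the event $\{S_k\le K\}$ lies in $\cF_k$. So, as in the standard proof of the conditional Borel--Cantelli lemma,
\[
\E\sum_kw_k1_{\{S_k\le K\}}=\E\sum_kb_k1_{\{S_k\le K\}}\le K .
\]
By \eqref{eq:hyp}, almost every path has $\sup_kS_k\le K$ for some $K$.
Hence $\sum_kw_k<\infty$ a.s.
Fix such a path. The rest of the proof is deterministic.

\emph{Step 2: one inequality.}
For any $p\in\Fix Q$, put
\[
d_k=1+\|\psi_k-p\|,\qquad r_k=\|Q\psi_k-\psi_k\|,\qquad \chi_k=(1-\gamma_k)\psi_k+\gamma_kQ\psi_k .
\]
Expanding the square and using Lemma~\ref{le:Q}(c) gives
$\|\chi_k-p\|^2\le\|\psi_k-p\|^2-\gamma_k(1-\gamma_k)r_k^2$.
In particular $\|\chi_k-p\|\le\|\psi_k-p\|\le d_k$, and factoring the difference of squares yields
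\[
\gamma_k(1-\gamma_k)r_k^2\le2d_k\big(\|\psi_k-p\|-\|\chi_k-p\|\big).
\]
Also $\|\psi_{k+1}-\chi_k\|=w_k(1+\|\psi_k\|)\le(1+\|p\|)w_kd_k$.
By $\log t\le t-1$ and the triangle inequality,
\[
\log\frac{d_{k+1}}{d_k}\le\frac{d_{k+1}-d_k}{d_k}\le-\frac{\gamma_k(1-\gamma_k)r_k^2}{2d_k^2}+(1+\|p\|)w_k .
\]
Summing, we obtain for all $j<l$
\begin{equation}\label{eq:key}
\log d_l+\sum_{k=j}^{l-1}\frac{\gamma_k(1-\gamma_k)r_k^2}{2d_k^2}\ \le\ \log d_j+(1+\|p\|)\sum_{k\ge j}w_k .
\end{equation}

\emph{Step 3: conclusion.}
A fixed point $p$ exists by Lemma~\ref{le:Q}(b), and both terms on the left of \eqref{eq:key} are nonnegative.
Taking $j=0$ shows that $(\psi_k)$ is bounded and then that $\sum_k\gamma_k(1-\gamma_k)r_k^2<\infty$.
Since $\sum_k\gamma_k(1-\gamma_k)=\infty$, there is a subsequence along which $r_k\to0$ and $\psi_k$ tends to some $q$.
By continuity, $Qq=q$.
Now use \eqref{eq:key} with $p=q$.
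Its right side tends to $0$ as $j\to\infty$ along the subsequence, so $\limsup_l\log(1+\|\psi_l-q\|)\le0$. That is, $\psi_l\to q$.

By Lemma~\ref{le:Q}, $J_\bA\psi_k\to J_\bA q\in\Zer\bT$, and Lemma~\ref{le:zero} identifies this limit.
The last assertion follows from \eqref{eq:hyp} and the boundedness of $(\psi_k)$.
\end{proof}

\subsection*{D. Proof of Lemma~\ref{le:sg}}

The recursion below is the usual one for strongly convex stochastic approximation \cite{LSB,HH}.

\begin{proof}
Fix $i$ and $k$, and let $v_*$ be the minimizer in \eqref{eq:br}, which is $\cF_k$-measurable. Put
\[
\delta_t=\E[\,|v_t-v_*|^2\mid\cF_k],\qquad
H=(\diam\cX_i^B)^2+4\tau_{1i}^2(\alpha^2|\psi_k|^2+\beta^2).
\]
For $t\ge1$ the point $v_t$ lies in the box, so $\delta_1\le H$ and $\hat\bJ_i(v_t)\ge\hat\bJ_i(v_*)$.
Strong convexity and Assumption~\ref{as:oracle} then give
\[
\langle\E[g_t\mid\cF_{k,t}],v_t-v_*\rangle\ge\frac{|v_t-v_*|^2}{2\tau_{1i}} .
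\]
The projection is nonexpansive, so $|v_{t+1}-v_*|^2\le|v_t-v_*-\kappa_tg_t|^2$.
Expanding, and conditioning first on $\cF_{k,t}$ and then on $\cF_k$, we get
\[
\delta_{t+1}\le\frac{t}{t+2}\,\delta_t+\frac{H}{(t+2)^2}\qquad(t\ge1).
\]
Since $\frac1{t+2}+\frac1{(t+2)^2}\le\frac1{t+1}$, induction gives $\delta_t\le H/t$.
By Jensen's inequality, the error of player $i$ has conditional mean norm at most $(H/T_k)^{1/2}$, and $H^{1/2}$ is at most a constant times $1+\|\psi_k\|$.

Finally, $\varepsilon_k\le2\|u_k-J_\bA\psi_k\|$ because $R_\bB$ is nonexpansive.
By the row-by-row construction in Section~\ref{s:scheme}, $u_k-J_\bA\psi_k$ is a fixed linear function of the errors of the $N$ players.
Adding their bounds proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{FK}
F.~Facchinei and C.~Kanzow, ``Generalized Nash equilibrium problems,'' \emph{Ann. Oper. Res.}, vol.~175, no.~1, pp.~177--211, 2010.

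\bibitem{Pavel}
L.~Pavel, ``Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~4, pp.~1584--1597, 2020.

\bibitem{BBG}
M.~Bianchi, G.~Belgioioso, and S.~Grammatico, ``Fast generalized Nash equilibrium seeking under partial-decision information,'' \emph{Automatica}, vol.~136, art.~110080, 2022.

\bibitem{FG}
B.~Franci and S.~Grammatico, ``Stochastic generalized Nash equilibrium seeking under partial-decision information,'' arXiv:2011.05357, 2020.

\bibitem{HH}
Y.~Huang and J.~Hu, ``Distributed computation of stochastic GNE with partial information: An augmented best-response approach,'' arXiv:2109.12290, 2021.

\bibitem{RS}
H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971, pp.~233--257.

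\bibitem{HH0}
Y.~Huang and J.~Hu, ``Distributed solution of GNEP over networks via the Douglas--Rachford splitting method,'' in \emph{Proc. 60th IEEE Conf. Decision and Control}, 2021; full version arXiv:2103.09393.

\bibitem{CP}
P.~L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping,'' \emph{SIAM J. Optim.}, vol.~25, no.~2, pp.~1221--1248, 2015.

\bibitem{CM}
P.~L. Combettes and J.~I. Madariaga, ``Almost supermartingale extensions of Olivier's theorem,'' arXiv:2607.02489, 2026.

\bibitem{CCP}
D.~Cortild, C.~Cartis, and J.~Peypouquet, ``Stochastic Krasnoselskii--Mann iterations: Convergence without uniformly bounded variance,'' arXiv:2604.22581, 2026.

\bibitem{Iiduka}
H.~Iiduka, ``Mini-batch stochastic Krasnosel'ski\u{\i}--Mann algorithm for nonexpansive fixed point problems,'' arXiv:2604.06909, 2026.

\bibitem{BrCo}
M.~Bravo and R.~Cominetti, ``Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds,'' arXiv:2208.04193, 2022.

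\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\bibitem{FP}
F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{Chen}
L.~H.~Y. Chen, ``A short note on the conditional Borel--Cantelli lemma,'' \emph{Ann. Probab.}, vol.~6, no.~4, pp.~699--700, 1978.

\bibitem{LSB}
S.~Lacoste-Julien, M.~Schmidt, and F.~Bach, ``A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method,'' arXiv:1212.2002, 2012.

\end{thebibliography}

\end{document}
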